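# Globally Convergent Variational Inference Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized variational inference (VI) trains a neural network to map each observation to an approximation of its posterior. McNamara, Loper and Regier (2024) proved that this training converges globally for wide two-layer networks. They assume that the per-observation loss is convex and globally smooth, and that the optimal map lies in the Hilbert space of the neural tangent kernel (NTK). We remove these three hypotheses and allow any depth. Under conditions on the data distribution and the growth of the loss, gradient flow on a wide ReLU network does at least as well as choosing the worst stationary point of the loss separately for each observation. If those stationary points are all global minimizers, the objective converges to its infimum over all measurable maps, as width and training time grow in any manner. The result applies to exponential families with nonlinear links, to log-concave location-scale families, and to the evidence lower bound (ELBO) of log-concave models. It also shows that a weakly penalized Gaussian mixture density network trains to within any prescribed expected KL divergence of the exact posterior.

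## 1 Introduction

In amortized variational inference, the posterior $P(\Theta\mid X=x)$ is approximated by a distribution $Q(\Theta;\eta)$ whose parameter is the output $\eta=f(x;\phi)$ of a neural network. Given a per-observation loss $\ell(x,\eta)$, the weights are fitted to minimize the parametric objective

$$L_P(\phi):=\mathbb E_{P(X)}\,\ell(X,f(X;\phi)).$$

This is the restriction to networks of the functional objective

$$L_F(f):=\mathbb E_{P(X)}\,\ell(X,f(X)).$$

Neural posterior estimation (NPE) is the case in which $\ell$ is the forward KL divergence (Papamakarios and Murray, 2016).

McNamara, Loper and Regier (2024, Theorem 1) established global convergence of NPE. For every $\epsilon>0$, they find a time $T$ at which gradient flow on a two-layer ReLU network of width $p$ satisfies $\lim_{p\to\infty}L_F(f_T)\le L_F(f^*)+\epsilon$ almost surely, where $f^*$ minimizes $L_F$. Their argument needs $\ell(x,\cdot)$ to be convex, so they take $\eta$ to be the natural parameter of an exponential family. They also assume that $f^*$ lies in the reproducing kernel Hilbert space (RKHS) of the limiting NTK, that $\nabla_\eta\ell$ stays bounded during training, and that it is globally Lipschitz.

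These hypotheses exclude many common variational families. The Lipschitz condition bounds the covariance of the sufficient statistic over the whole family. It fails for Gaussians of unknown variance and for the gamma, beta and Dirichlet families. Positivity constraints are usually enforced by nonlinear links, which can destroy convexity. Mixtures, the usual choice for multimodal posteriors, are not covered either.

In this work, we prove global convergence without convexity. We first show that if the RKHS gradient of $L_F$ at $f$ is small compared with $1/(1+\|f\|_{\mathcal H})$, then $f(x)$ is nearly stationary for $\ell(x,\cdot)$ at most observations $x$ (Section 3). We then show that training meets this condition at most times (Section 4). Amortization therefore creates no spurious optima in the wide limit, and global convergence reduces to a finite-dimensional question about a single observation. All of our conditions concern the model and the variational family, and none concerns the training trajectory. Section 5 verifies them in several settings.

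**Related work.** The closest result is that of McNamara et al. (2024). We keep their framework, including the zero initialization of the output layer and the comparison with a limiting kernel flow, which build on Jacot et al. (2018) and Chizat et al. (2019). On a finite training set, wide networks can minimize nonconvex gradient-dominated losses (Allen-Zhu et al., 2019). Such arguments use a lower bound on the spectrum of the tangent kernel, which is unavailable for a continuous data distribution. Riedl et al. (2025) treat a nonconvex functional without a spectral gap, in the setting of neural PDEs, and prove weak convergence to the target. Weak convergence does not determine the limit of the loss, and obtaining strong convergence is our main task. Guarantees for non-amortized VI are given by Domke et al. (2023) and Kim et al. (2023), and Cremer et al. (2018) study the error added by amortization empirically. For mixture density networks (Bishop, 1994), there are approximation results (Norets, 2010) and improved optimizers (Chen et al., 2026), but we know of no earlier proof that gradient training approaches a general posterior.

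## 2 Background

### 2.1 The Variational Objective

Let $P=P(X)$ be a distribution on a bounded set $\mathcal X\subset\mathbb R^d$, and write $P_x$ for the posterior given $X=x$. The loss $\ell:\mathcal X\times\mathbb R^r\to[0,\infty)$ is measurable in $x$ and continuously differentiable in $\eta$. Put $\ell'=\nabla_\eta\ell$, and define

$$S(x)=\{\eta:\ell'(x,\eta)=0\},\qquad L^*=\mathbb E\inf_\eta\ell(X,\eta),\qquad \bar L=\mathbb E\sup_{\eta\in S(X)}\ell(X,\eta).$$

The set-valued map $S$ is closed-valued and measurable, so distances to $S(X)$ and suprema over it are random variables (Rockafellar and Wets, 1998, Chapter 14). The number $L^*$ is the infimum of $L_F$ over all measurable functions (Appendix D).

We use the following conditions, ignoring a $P$-null set of observations.

- **(A1)** For each $M$ there is $b_M\in L^1(P)$ such that, on $\{|\eta|\le M\}$, both $\ell(x,\cdot)$ and $|\ell'(x,\cdot)|$ are at most $b_M(x)$, and $\ell'(x,\cdot)$ is $b_M(x)$-Lipschitz.
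- **(A2)** Almost every $x$ has an open neighborhood on which $P$ is absolutely continuous with respect to the volume measure of a smooth embedded submanifold through $x$. Its dimension $k\in\{0,\dots,d\}$ may depend on $x$.
- **(A3)** For each $x$, $\ell(x,\eta)\to\infty$ as $|\eta|\to\infty$.
- **(A4)** There are $C_0>0$ and $b\in L^1(P)$ such that $\ell(x,\eta)\le b(x)+C_0\,\ell'(x,\eta)^\top\eta$ for all $x,\eta$.

Condition (A1) is assumed throughout. Condition (A2) allows any Lebesgue density, densities on manifolds, finitely supported data, and data with both categorical and continuous coordinates. Condition (A4) is a growth condition in the style of Ambrosetti and Rabinowitz (1973). Every convex loss satisfies it with $C_0=1$ and $b=\ell(\cdot,0)$. Since no continuity in $x$ is required, unbounded data can be handled by first applying $x\mapsto x/\sqrt{1+|x|^2}$.

### 2.2 The Neural Tangent Kernel

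Fix a number $D\ge1$ of hidden layers, and let $\sigma$ be the ReLU. The network of width $p$ is

$$\Psi^0=\tilde x:=(x,1),\qquad \Psi^l=p^{-1/2}\sigma(W^l\Psi^{l-1}),\qquad f(x;\phi)=a\,\Psi(x;W),$$

where $\Psi=\Psi^D$, $a\in\mathbb R^{r\times p}$ and $\phi=(a,W^1,\dots,W^D)$. Initially $a=0$, and the entries of $W$ are independent standard Gaussians. We write $|\cdot|$ for Euclidean and Frobenius norms, and $f_t^p=f(\cdot;\phi(t))$.

All layers are trained. Because the ReLU has a kink, we call a locally absolutely continuous curve $\phi(t)$ a *gradient flow* if

$$\dot a(t)=-\mathbb E\big[\ell'(X,f_t^p(X))\Psi(X;W(t))^\top\big],\qquad L_P(\phi(t))+\int_s^t|\dot\phi|^2\le L_P(\phi(s))\quad(s\le t).\tag{1}$$

Every solution of $\dot\phi=-\nabla L_P(\phi)$ satisfies (1). So do limits of gradient flows with smoothed activations, which always exist (Appendix C). Our results hold for every curve satisfying (1).

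The limiting NTK is $K_\infty I_r$, where

$$K_\infty(x,x')=2^{-D}|\tilde x||\tilde x'|\,\kappa^{\circ D}\!\left(\frac{\tilde x^\top\tilde x'}{|\tilde x||\tilde x'|}\right),\qquad \kappa(u)=\frac{u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi}.$$

Here $\kappa^{\circ D}$ is the $D$-fold composition of the arc-cosine function of Cho and Saul (2009).

### 2.3 The Reproducing Kernel Hilbert Space

Fix an open ball $B$ containing $\overline{\mathcal X}$, and let $\mathcal H$ be the RKHS of $K_\infty I_r$ on $B$. The kernel is bounded, so $\|f\|_\infty\le C\|f\|_{\mathcal H}$. By (A1), $L_F$ has a gradient in $\mathcal H$ that is Lipschitz on bounded sets and satisfies

$$\nabla L_F(f)=\mathbb E\big[K_\infty(\cdot,X)\ell'(X,f(X))\big],\qquad\langle\nabla L_F(f),g\rangle_{\mathcal H}=\mathbb E\big[\ell'(X,f(X))^\top g(X)\big].\tag{2}$$

We will use the fact that $\mathcal H$ is locally a Sobolev space. This follows from results of Bach (2017) and Bietti and Bach (2021), as explained in Appendix B.

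**Lemma 1.** *Let $d\ge3$ be odd and $m=(d+3)/2$. Then $\|f\|_{H^m(B)}\le C\|f\|_{\mathcal H}$ for $f\in\mathcal H$, and $\|g\|_{\mathcal H}\le C\|g\|_{H^m(B)}$ for $g\in C_c^\infty(B;\mathbb R^r)$.*

The restriction on $d$ loses nothing, since we may append zeros to the data. Each $f\in\mathcal H$ then has an extension of equal norm, and $L_F(f)$, $\|\nabla L_F(f)\|_{\mathcal H}$ and the conditions above are unchanged.

## 3 Stationary Points of the Functional Objective

A small RKHS gradient does not imply that $\ell'(x,f(x))$ is small. Suppose that $P$ has a density, $\ell$ does not depend on $x$, and $\ell'(\eta_1)=-\ell'(\eta_2)\ne0$. If $f$ alternates rapidly between $\eta_1$ and $\eta_2$, the kernel in (2) averages the gradient away. Such a function has a large RKHS norm, however, which suggests weighing the gradient against the norm.

Following Cerami (1978), call $(f_n)\subset\mathcal H$ a *Cerami sequence* if

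$$\sup_nL_F(f_n)<\infty\qquad\text{and}\qquad(1+\|f_n\|_{\mathcal H})\,\|\nabla L_F(f_n)\|_{\mathcal H}\to0.$$

Our central observation is that, for ReLU kernels, this weighting rules out cancellation.

**Lemma 2.** *Assume (A1)–(A2). For every Cerami sequence and every $M$,*

$$\mathbb E\Big[\,|\ell'(X,f_n(X))|\;\mathbf 1\{|f_n(X)|\le M\}\Big]\to0.$$

The proof, in Appendix A, matches two scales. On a $k$-dimensional data manifold, a function of norm $R$ is nearly constant on most cells of side a small multiple of $R^{-2/(k+3)}$ on which it is bounded. A test function that points in an arbitrary direction on each such cell also has norm $O(R)$. A gradient of size $o(1/R)$ must therefore be small cell by cell.

**Corollary 1.** *Assume (A1)–(A3), and let $(f_n)$ be a Cerami sequence. Then $\operatorname{dist}(f_n(X),S(X))\to0$ in probability. If (A4) also holds, then*

$$\limsup_n\mathbb E\,\ell_0(X,f_n(X))\le\mathbb E\sup_{\eta\in S(X)}\ell_0(X,\eta)$$

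*for every $\ell_0$ that is measurable in $x$, continuous in $\eta$, and satisfies $0\le\ell_0\le\ell$. In particular, $\limsup_nL_F(f_n)\le\bar L$.*

Condition (A4) serves only to prevent the loss from concentrating on sets of vanishing probability.

## 4 Global Optima of the Parametric Objective

We now state the main result. Limits in $(p,t)$ are taken as $\min(p,t)\to\infty$. "Almost surely" refers to the initialization, under any coupling across widths.

**Theorem 1.** *Consider gradient flow on the ReLU network of any fixed depth, and assume (A1). The following hold almost surely.*

*(a) Under (A2)–(A4),*

$$\limsup_{p,t\to\infty}L_F(f_t^p)\le\bar L.$$

*In particular, if every stationary point of $\ell(x,\cdot)$ is a global minimizer for almost every $x$, then*

$$\lim_{p,t\to\infty}L_F(f_t^p)=L^*.$$

*(b) Under (A2)–(A3) alone,*

$$\lim_{T\to\infty}\lim_{p\to\infty}\frac1T\int_0^T\mathbb E\min\{1,\operatorname{dist}(f_t^p(X),S(X))\}\,dt=0.$$

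*(c) If $\ell(x,\cdot)$ is convex, then $\lim_{p,t\to\infty}L_F(f_t^p)=L^*$, without any of (A2)–(A4).*

The bound in (a) cannot be lowered in general. If $0$ is the worst stationary point for every $x$, the network never moves and its loss equals $\bar L$.

Parts (a) and (b) are our main contribution. Part (c) shows that the method also recovers the theorem of McNamara et al. (2024), whose conditions imply (A1) whenever $L_F(f^*)$ is finite. Their network has no constant input coordinate. For that network, the proof of (c) gives the limit $\inf_{\mathcal H}L_F$, which equals $L_F(f^*)$ under their assumption $f^*\in\mathcal H$.

Two further ingredients are needed. The first concerns the limiting kernel flow

$$\dot g_t=-\nabla L_F(g_t),\qquad g_0=0.\tag{3}$$

**Lemma 3.** *Equation (3) has a unique global solution, $L_F(g_t)$ is nonincreasing, and*

$$\frac1T\int_0^T(1+\|g_t\|_{\mathcal H})^2\,\|\nabla L_F(g_t)\|_{\mathcal H}^2\,dt\to0.$$

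The second is a lazy-training statement that needs no assumption on the trajectory.

**Proposition 1.** *Almost surely, $\sup_{t\le T}\|f_t^p-g_t\|_\infty\to0$ as $p\to\infty$, for every $T$.*

Lemma 3 lets us apply Corollary 1 to the limiting flow. Proposition 1 transfers the conclusion to wide networks at a fixed time, and monotonicity of the loss extends it to all later times. Appendices C and D give the details.

The result also extends to stochastic gradient descent (SGD). Let $\hat\ell'(Z,\eta)$ be a gradient estimate computed from a draw $Z$ that includes $X$, and suppose that

$$\mathbb E[\hat\ell'(Z,\eta)\mid X]=\ell'(X,\eta),\qquad\mathbb E\sup_{|\eta|\le M}|\hat\ell'(Z,\eta)|^2<\infty\quad\text{for all }M.$$

In NPE, $Z=(\Theta,X)$ is one simulation and $\hat\ell'=-\nabla_\eta\log q(\Theta;\eta)$. Each step backpropagates the estimate from a fresh draw, with step size $\gamma$ and any convention $\sigma'(0)\in[0,1]$.

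**Corollary 2.** *In the setting of Theorem 1(a), for every $\epsilon>0$ and every sufficiently large $T$, the SGD iterates satisfy*

$$\Pr\big(L_P(\phi_{\lfloor T/\gamma\rfloor})\le\bar L+\epsilon\big)\to1$$

*as $p\to\infty$ and $\gamma\to0$ at arbitrary relative rates. In the setting of (c), the same holds with $L^*$ in place of $\bar L$.*

## 5 Applications

We assume (A2) throughout this section. Proofs are in Appendix E.

### 5.1 Exponential Families with Nonlinear Links

Consider a minimal exponential family with sufficient statistic $\mathsf T$, log partition function $A$, and open natural parameter space $\mathcal Y$. The natural parameter is $\xi=\psi(\eta)$, where the link $\psi:\mathbb R^r\to\mathcal Y$ is a smooth diffeomorphism. Let $\ell$ be the forward KL divergence, and put $\mu(x)=\mathbb E[\mathsf T(\Theta)\mid X=x]$.

**Proposition 2.** *Suppose that $\mathbb E|\mathsf T(\Theta)|<\infty$, $L_F(0)<\infty$, and each $\ell(x,\cdot)$ has a minimizer $f^*(x)$.*

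*(i) For every link, (A1) and (A3) hold and $S(x)=\{f^*(x)\}$. Hence training converges to $f^*$ in the sense of Theorem 1(b).*

*(ii) Normalize the family so that $0\in\mathcal Y$, $A(0)=0$ and $\nabla A(0)=0$. If $\mu$ is bounded, the inverse of $\xi\mapsto(1+A(\xi))\xi$ is a link that satisfies (A4). For this link, $L_F(f_t^p)\to L^*$.*

Part (i) includes the usual Gaussian parameterized by its mean and log standard deviation. The function $f^*$ may be discontinuous or unbounded.

### 5.2 Location-Scale Families and the ELBO

Let $\Theta\in\mathbb R^{d_\Theta}$. A vector $\xi\in\mathbb R^{r_0}$ specifies a vector $u$ and a triangular matrix $U$. The diagonal of $U$ is passed through the softplus $\tau(s)=\log(1+e^s)$, and all other coordinates are used directly.

**Proposition 3.** *Take $\eta=\xi$.*

*(i) Let $e^{-V}$ be a probability density, with $V$ convex and $\nabla V$ Lipschitz. Let $\ell$ be the forward KL divergence for the family*

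$$\varphi(\theta;\xi)=\det U\,e^{-V(U\theta-u)}.\tag{4}$$

*If $\mathbb E|\Theta|^2<\infty$ and $L_F(0)<\infty$, then $L_F(f_t^p)\to L^*$ almost surely.*

*(ii) Let $\ell(x,\xi)=\mathrm{KL}[\mathcal N(u,UU^\top)\,\|\,P_x]$, which is the negative ELBO up to a term free of $\xi$. Suppose that $P_x$ has density $e^{-V_x}$, that $\nabla V_x$ is $\beta(x)$-Lipschitz, and that $\mathbb E[\beta(X)+|V_X(0)|+|\nabla V_X(0)|]<\infty$. Then Theorem 1(b) applies. If each $V_x$ is convex, then $L_F(f_t^p)\to L^*$ almost surely.*

Part (i) covers full-covariance Gaussians, as well as families that are not exponential, such as the logistic family. It requires no smoothness or unimodality of the posterior.

### 5.3 Mixture Density Networks

The preceding results reach the best member of a fixed family. With mixtures, we can approach the posterior itself.

Take $e^{-V}$ in (4) to be the standard Gaussian density. Fix a dense sequence of output biases $\alpha_1,\alpha_2,\ldots\in\mathbb R^{r_0}$. Independent Gaussian draws, for example, are dense almost surely. The network outputs $\eta=(z_1,\dots,z_{J-1},v_1,\dots,v_J)$, and with $z_J=0$ we set

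$$q(\theta;\eta)=\sum_{j=1}^J\pi_j\,\varphi(\theta;\alpha_j+v_j),\qquad\pi=\operatorname{softmax}(z).$$

Thus all weights, locations and covariances are trained. The loss is

$$\ell(x,\eta)=\mathrm{KL}[P_x\,\|\,q(\cdot;\eta)]+\lambda\Big(\frac1J\sum_j\log\frac1{J\pi_j}+\frac12\sum_j|v_j|^2\Big).\tag{5}$$

**Theorem 2.** *Suppose that $\mathbb E|\Theta|^4<\infty$ and $\mathbb E\,\mathrm{KL}[P_X\|\mathcal N(0,I)]<\infty$. For every $\lambda>0$ there is $J_0$ such that, for all $J\ge J_0$ and every depth, gradient flow with loss (5) almost surely satisfies*

$$\limsup_{T\to\infty}\lim_{p\to\infty}\frac1T\int_0^T\mathbb E\,\mathrm{KL}\big[P_X\,\|\,q(\cdot;f_t^p(X))\big]\,dt<\lambda.$$

*In particular, there are arbitrarily large $T$ for which $\lim_{p\to\infty}\mathbb E\,\mathrm{KL}[P_X\|q(\cdot;f_T^p(X))]<\lambda$.*

The loss (5) need not be free of spurious stationary points. The proof shows that all of its stationary points are accurate once $J$ is large.

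## 6 Discussion

We have shown that global convergence of amortized VI with wide ReLU networks is governed by the stationary points of the per-observation loss. Convexity is one way to ensure that these points are optimal, but it is not needed. This also refines the comparison between NPE and the ELBO: both objectives converge to per-observation stationary points, and they differ in how good those points are.

The analysis has several limits. It takes place in the lazy regime and gives no rates in width, time or number of components. The nonconvex results use the Sobolev structure of the kernel together with (A2), and we do not know whether they hold for all universal kernels or all data distributions. Condition (A4) fails for the forward KL divergence of a Gaussian parameterized by its mean and log standard deviation, so for that link we obtain only the convergence in Theorem 1(b). Finally, Theorem 2 uses a penalty, which may be arbitrarily weak but not zero.

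## References

Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.

Ambrosetti, A. and Rabinowitz, P. H. (1973). Dual variational methods in critical point theory and applications. *Journal of Functional Analysis*, 14.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18.

Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*. arXiv:2009.14397.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Bishop, C. M. (1994). Mixture density networks. Technical report, Aston University.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Cerami, G. (1978). Un criterio di esistenza per i punti critici su varietà illimitate. *Rendiconti dell'Istituto Lombardo A*, 112.

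Challis, E. and Barber, D. (2013). Gaussian Kullback-Leibler approximate inference. *JMLR*, 14.

Chen, Y., Bayrooti, J., and Morad, S. (2026). Learning mixture density via natural gradient expectation maximization. arXiv:2602.10602.

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Cho, Y. and Saul, L. K. (2009). Kernel methods for deep learning. *NeurIPS*.

Cremer, C., Li, X., and Duvenaud, D. (2018). Inference suboptimality in variational autoencoders. *ICML*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Domke, J., Gower, R. M., and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

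Kim, K., Oh, J., Wu, K., Ma, Y., and Gardner, J. R. (2023). On the convergence of black-box variational inference. *NeurIPS*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11.

McNamara, D., Loper, J., and Regier, J. (2024). Globally convergent variational inference. *NeurIPS*. arXiv:2501.08201.

Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Annals of Statistics*, 38.

Papamakarios, G. and Murray, I. (2016). Fast $\epsilon$-free inference of simulation models with Bayesian conditional density estimation. *NeurIPS*.

Riedl, K., Sirignano, J., and Spiliopoulos, K. (2025). Global convergence of adjoint-optimized neural PDEs. arXiv:2506.13633.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Wainwright, M. J. and Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1.

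## A Stationary Points of the Functional Objective

**Proof of Lemma 2.** Pad the data so that Lemma 1 applies. Since $(f_n)$ is a Cerami sequence, we can choose $R_n\ge1+\|f_n\|_{\mathcal H}$ with

$$R_n\to\infty,\qquad R_n\|\nabla L_F(f_n)\|_{\mathcal H}\to0.$$

*Step 1: localization.* Let $x_0$ be a point as in (A2). There is a smooth diffeomorphism $\Gamma$ from $(-2,2)^d$ onto a neighborhood of $x_0$ in $B$, with $\Gamma(0)=x_0$, that flattens the submanifold. On this neighborhood, $P$ is the image under $y\mapsto\Gamma(y,0)$ of a measure $\rho(y)\,dy$ on $(-2,2)^k$.

Countably many of the sets $\Gamma((-\frac12,\frac12)^d)$ cover almost all observations, and the integrand in the lemma is dominated by $b_M$. It therefore suffices to treat one such set. If $k=0$, testing (2) against a fixed bump times a unit vector gives

$$P(\{x_0\})\,|\ell'(x_0,f_n(x_0))|\le C\|\nabla L_F(f_n)\|_{\mathcal H}\to0.$$

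Assume now that $k\ge1$. For $y\in I_0=(-\frac12,\frac12)^k$, put

$$F_n=f_n\circ\Gamma,\qquad w(y,\eta)=\rho(y)\,\ell'(\Gamma(y,0),\eta),\qquad v_n(y)=w(y,F_n(y,0)).$$

Let $Y_n=\{y\in I_0:|F_n(y,0)|\le M\}$. We must show that $\int_{Y_n}|v_n|\to0$.

The function $\beta(y)=\rho(y)b_{M+1}(\Gamma(y,0))$ is integrable. On $(-1,1)^d$, the change of variables $\Gamma$ alters $H^m$ norms by at most a constant factor. Fix $\epsilon\in(0,1)$. Below, $C$ depends on neither $n$ nor $\epsilon$.

*Step 2: most cubes are regular.* We use piecewise polynomial approximation, as in Birman and Solomyak (1967). Let $\delta=1/\lceil R_n^{2/(k+3)}\rceil$, so that

$$R_n^2\le\delta^{-(k+3)}\le CR_n^2.$$

Partition $I_0$ into cubes $I$ of side $\delta$, and let $\hat I=I\times(-\delta/2,\delta/2)^{d-k}$. Since $m-d/2=3/2$, the space $H^m$ embeds in $C^1$ on the unit cube. Combining this with the Poincaré inequality and rescaling, we find polynomials $\Pi_I$ of degree less than $m$ such that

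$$e_I:=\sup_{\hat I}\big(|F_n-\Pi_I|+\delta|\nabla(F_n-\Pi_I)|\big)\le C\delta^{3/2}\|\nabla^mF_n\|_{L^2(\hat I)}.$$

The cubes $\hat I$ are disjoint, so Lemma 1 gives

$$\sum_I\delta^ke_I^2\le C\delta^{k+3}R_n^2\le C.$$

Call $I$ *regular* if $e_I\le\epsilon^{-1/2}$ and $|I\cap Y_n|\ge\epsilon|I|$. The cubes that fail the first condition have total volume at most $C\epsilon$. Those that fail the second contain a part of $Y_n$ of volume at most $\epsilon$. Hence the regular cubes cover $Y_n$ up to a set of volume $C\epsilon$.

A polynomial of degree less than $m$ that is bounded by $1$ on a subset of the unit $k$-cube of volume at least $\epsilon$ has $C^1$ norm bounded in terms of $\epsilon$. This is a qualitative form of the Remez inequality (Brudnyi and Ganzburg, 1973). If it failed, normalized counterexamples would have a subsequence converging to a nonzero polynomial that vanishes on a set of volume at least $\epsilon$.

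On a regular cube, $|\Pi_I(\cdot,0)|\le M+\epsilon^{-1/2}$ on $I\cap Y_n$. Rescaling the last statement and using $e_I\le\epsilon^{-1/2}$, we conclude that $F_n(\cdot,0)$ is $(\Lambda/\delta)$-Lipschitz on $I$. Here $\Lambda$ depends on $M$ and $\epsilon$, but not on $n$ or $I$.

Fix an integer $j\ge\Lambda\sqrt k/\epsilon$. Split each regular cube into cells $\omega$ of side $\delta'=\delta/j$, and keep the cells that meet $Y_n$. On every kept cell, $F_n(\cdot,0)$ has oscillation at most $\epsilon$ and norm at most $M+1$.

*Step 3: the test function.* Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$ and $\int\chi(y,0)\,dy\ge\frac12$. For a kept cell with center $y_\omega$, let

$$\chi_\omega(z)=\chi\big((z-(y_\omega,0))/\delta'\big),\qquad s_\omega=\int_\omega\chi_\omega(y,0)\,v_n(y)\,dy.$$

Choose unit vectors $u_\omega$ with $u_\omega^\top s_\omega=|s_\omega|$. Let $g=(\sum_\omega\chi_\omega u_\omega)\circ\Gamma^{-1}$, extended by zero, so that $g\in C_c^\infty(B;\mathbb R^r)$.

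The bumps have disjoint supports, and there are at most $(\delta')^{-k}$ of them. Each has squared $H^m$ norm at most $C(\delta')^{d-2m}=C(\delta')^{-3}$. By Lemma 1,

$$\|g\|_{\mathcal H}\le C(\delta')^{-(k+3)/2}\le Cj^{(k+3)/2}R_n.$$

Since $j$ does not depend on $n$, equation (2) yields

$$\sum_\omega|s_\omega|=\langle\nabla L_F(f_n),g\rangle_{\mathcal H}\to0.\tag{6}$$

*Step 4: removing the averages.* For $y\in\omega$,

$$v_n(y)\int_\omega\chi_\omega(y',0)\,dy'=s_\omega+\int_\omega\chi_\omega(y',0)\big(v_n(y)-v_n(y')\big)\,dy'.$$

The integral on the left is at least $|\omega|/2$. Taking norms and integrating in $y$ gives

$$\int_\omega|v_n|\le2|s_\omega|+\frac2{|\omega|}\iint_{\omega\times\omega}|v_n(y)-v_n(y')|\,dy\,dy'.\tag{7}$$

Let $\|\cdot\|_*$ be the supremum norm over $|\eta|\le M+1$. By Step 2 and (A1), on a kept cell,

$$|v_n(y)-v_n(y')|\le\epsilon\beta(y)+\|w(y,\cdot)-w(y',\cdot)\|_*.$$

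The map $y\mapsto w(y,\cdot)$ does not depend on $n$. It is Bochner integrable with values in the separable space of continuous functions on $\{|\eta|\le M+1\}$. Since $\delta'\to0$,

$$\sum_\omega\frac1{|\omega|}\iint_{\omega\times\omega}\|w(y,\cdot)-w(y',\cdot)\|_*\,dy\,dy'\to0.$$

Indeed, this is immediate for uniformly continuous maps, these are dense in $L^1$, and the displayed sum is $2$-Lipschitz with respect to the $L^1$ norm.

Sum (7) over the kept cells and apply (6). On the rest of $Y_n$, use $|v_n|\le\beta$. This gives

$$\limsup_n\int_{Y_n}|v_n|\le2\epsilon\int_{I_0}\beta+\sup_{|E|\le C\epsilon}\int_E\beta.$$

The right side tends to zero with $\epsilon$. ∎

**Proof of Corollary 1.** By (A3), $S(x)$ is nonempty and $c_M(x):=\inf_{|\eta|>M}\ell(x,\eta)\to\infty$ as $M\to\infty$. For any $s>0$,

$$P(|f_n(X)|>M)\le P(c_M(X)\le s)+L_F(f_n)/s.$$

Hence $(f_n(X))$ is tight, and Lemma 2 implies that $\ell'(X,f_n(X))\to0$ in probability. Every subsequence has a further subsequence along which this convergence holds almost everywhere. Along it, compactness and continuity of $\ell'(x,\cdot)$ give, for every $M$,

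$$\operatorname{dist}(f_n(x),S(x))\,\mathbf 1\{|f_n(x)|\le M\}\to0\quad\text{almost everywhere}.$$

Together with tightness, this proves the first claim.

Now assume (A4). On $S(x)$ we have $\ell\le b(x)$, so $S(x)$ is compact by (A3). Pass to a subsequence that attains the limit superior in the statement and along which the distance to $S(x)$ tends to zero almost everywhere. For such $x$, the sequence $f_n(x)$ is bounded and its limit points lie in $S(x)$. The random variables

$$\Xi_n=b(X)+C_0\,\ell'(X,f_n(X))^\top f_n(X)-\ell_0(X,f_n(X))$$

are nonnegative by (A4), and $\liminf_n\Xi_n\ge b(X)-\sup_{S(X)}\ell_0(X,\cdot)$. The middle term has expectation $C_0\langle\nabla L_F(f_n),f_n\rangle_{\mathcal H}$, which tends to zero by the Cerami property. Fatou's lemma gives the second claim. ∎

## B The Limiting NTK

**Proof of Lemma 1.** It suffices to take $r=1$. On the sphere $\mathbb S^d$, the kernel $\kappa^{\circ D}(u^\top u')$ has eigenvalue $\mu_{D,i}$ on the spherical harmonics of degree $i$. Its squared RKHS norm is $\sum_i\|F_i\|_{L^2}^2/\mu_{D,i}$, where $F_i$ is the degree-$i$ component of $F$. We use two published estimates.

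- For even $i$, $\mu_{1,i}\asymp(1+i)^{-d-3}$, and $\mu_{1,i}=0$ for odd $i\ge3$ (Bach, 2017, Appendix D).
- For $D\ge2$, $\mu_{D,i}=O(i^{-d-3})$ (Bietti and Bach, 2021, Corollary 2).

The Taylor coefficients of $\kappa$ are nonnegative, and $\kappa'(0)=\frac12$. Thus $\kappa^{\circ D}-2^{1-D}\kappa$ has nonnegative Taylor coefficients, and $\mu_{D,i}\ge2^{1-D}\mu_{1,i}$. Since $d+3=2m$, the spherical RKHS embeds continuously in $H^m(\mathbb S^d)$, and the even functions in $H^m(\mathbb S^d)$ embed continuously in the spherical RKHS.

The space $\mathcal H$ consists of the functions $x\mapsto|\tilde x|F(\tilde x/|\tilde x|)$. The norm is $2^{D/2}$ times the least spherical RKHS norm of a representing $F$. The map $x\mapsto\tilde x/|\tilde x|$ is a diffeomorphism from $\mathbb R^d$ onto an open hemisphere, and $B$ is bounded. This gives the first inequality. For the second, transfer $g(x)/|\tilde x|$ to that hemisphere, where it has compact support, and extend it to an even function on the sphere. ∎

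**Lemma 4.** *Almost surely, for every fixed $R$, the following hold uniformly over $x,x'\in B$ and over $W,W'$ within distance $R$ of $W(0)$. For all large $p$, every layer satisfies $\|W^l\|_{\rm op}\le4\sqrt p$ and $|\Psi^l(x;W)|\le C$. Moreover,*

$$\Psi(x;W)^\top\Psi(x';W')\to K_\infty(x,x').$$

**Proof.** A standard Gaussian matrix with at most $p$ rows and $p$ columns has operator norm above $3\sqrt p$ with probability at most $e^{-p/2}$ (Davidson and Szarek, 2001, Theorem II.13). The operator norm bound follows by Borel–Cantelli.

Each layer map $h\mapsto p^{-1/2}\sigma(W^lh)$ is then $4$-Lipschitz and vanishes at zero. Replacing $W^l$ by $W'^l$ changes its value by at most $|h||W^l-W'^l|/\sqrt p$. Induction over the layers gives $|\Psi^l|\le C$ and

$$|\Psi(x;W)-\Psi(x';W')|\le C|x-x'|+C|W-W'|/\sqrt p.$$

It remains to prove the limit at $W=W'=W(0)$, for pairs $x,x'$ in a countable dense set.

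Condition on the inputs $h,h'$ of a layer. The inner product of its outputs is $|h||h'|$ times an average of $p$ independent variables. These have mean $\frac12\kappa(h^\top h'/(|h||h'|))$ and fourth moments bounded by an absolute constant. (If $h$ or $h'$ vanishes, the inner product is zero.) The average deviates from its mean by any fixed amount with probability $O(p^{-2})$. Borel–Cantelli, continuity of $\kappa$, and induction over the layers complete the proof. ∎

## C Lazy Training

**Existence of gradient flows.** Replace $\sigma$ by $s\mapsto\tau(ns)/n$, where $\tau$ is the softplus. By (A1), the resulting objective has a locally Lipschitz gradient. Its flow satisfies the analogue of (1) with equality, so $\int|\dot\phi|^2\le L_F(0)$ and the flow is global. As $n\to\infty$, a subsequence converges locally uniformly, with derivatives converging weakly in $L^2$. The objectives and their $a$-gradients converge uniformly on bounded sets. By weak lower semicontinuity, the limit satisfies (1).

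**Proof of Proposition 1.** By (1) and Cauchy–Schwarz, $|\phi(t)-\phi(0)|\le\sqrt{TL_F(0)}$ for $t\le T$. Lemma 4 therefore applies along the trajectory. In particular, there is an $M$ that bounds both $\|f_t^p\|_\infty$ and $\|g_t\|_\infty$, for $t\le T$ and all large $p$. Integrating the equation for $a$, and integrating (3), gives

$$f_t^p(x)=-\int_0^t\mathbb E\big[\ell'(X,f_s^p(X))\,\Psi(X;W(s))^\top\Psi(x;W(t))\big]\,ds,$$

$$g_t(x)=-\int_0^t\mathbb E\big[\ell'(X,g_s(X))\,K_\infty(X,x)\big]\,ds.$$

By Lemma 4 and (A1), uniformly for $t\le T$,

$$\|f_t^p-g_t\|_\infty\le o(1)\,T\,\mathbb Eb_M+C\,\mathbb Eb_M\int_0^t\|f_s^p-g_s\|_\infty\,ds.$$

Gronwall's inequality finishes the proof. ∎

**Lemma 5.** *For each $T$, the SGD iterates $f_i=f(\cdot;\phi_i)$ satisfy $\max_{i\le T/\gamma}\|f_i-g_{i\gamma}\|_\infty\to0$ in probability as $p\to\infty$ and $\gamma\to0$.*

**Proof.** Condition on initializations for which Lemma 4 holds. Constants may depend on $T$. Put $M=1+\sup_{t\le T}\|g_t\|_\infty$. Let $n^*$ be the first $i$ at which $i=\lfloor T/\gamma\rfloor$, $\|f_i\|_\infty>M$, or $|W_i-W_0|>1$. Write

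$$\hat\ell_i'=\hat\ell'(Z_i,f_i(X_i)),\qquad\Sigma=\gamma\sum_{i<n^*}|\hat\ell'_i|.$$

Then $\mathbb E\Sigma\le C$. For $i<n^*$, backpropagation and the bounds of Lemma 4 give

$$|a_{i+1}-a_i|\le C\gamma|\hat\ell_i'|,\qquad|W_{i+1}-W_i|\le C\gamma|\hat\ell_i'||a_i|/\sqrt p.$$

Hence $\max_{n\le n^*}|W_n-W_0|\le C\Sigma^2/\sqrt p$, which tends to zero in probability. For $n\le n^*$, write

$$a_n=-\gamma\sum_{i<n}\mathbb E_{P(X)}\big[\ell'(X,f_i(X))\Psi(X;W_i)^\top\big]+N_n.$$

The stopped process $N_{n\wedge n^*}$ is a martingale whose increments have second moment at most $C\gamma^2$. Doob's inequality gives $\mathbb E\max_{n\le n^*}|N_n|^2\le C\gamma$.

Multiply the last display by $\Psi(x;W_n)$, and compare it with the Riemann sum for $g_{n\gamma}(x)$, whose error is $O(\gamma)$. By Lemma 4 and (A1), the errors $e_n=\|f_n-g_{n\gamma}\|_\infty$ satisfy

$$e_n\le o_{\Pr}(1)+C\gamma\sum_{i<n}e_i$$

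uniformly over $n\le n^*$. The discrete Gronwall inequality gives $\max_{n\le n^*}e_n\to0$ in probability. With probability tending to one, neither of the last two stopping criteria is then met, and $n^*=\lfloor T/\gamma\rfloor$. ∎

## D Kernel Gradient Flow Analysis

**Proof of Lemma 3.** The gradient is Lipschitz on bounded sets, so (3) has a unique local solution. Along it, $\frac d{dt}L_F(g_t)=-\|\nabla L_F(g_t)\|_{\mathcal H}^2$. Since $L_F\ge0$,

$$\int_0^t\|\nabla L_F(g_s)\|_{\mathcal H}^2\,ds\le L_F(0),\qquad\|g_t\|_{\mathcal H}^2\le tL_F(0).$$

The solution is therefore global, and the average in the lemma is at most

$$\int_0^\infty\mathbf 1\{t\le T\}\,\frac{2+2tL_F(0)}T\,\|\nabla L_F(g_t)\|_{\mathcal H}^2\,dt.$$

This tends to zero by dominated convergence. ∎

We record a consequence. Let $\Phi:\mathcal H\to\mathbb R$ be continuous and bounded along the flow, and suppose that $\limsup_n\Phi(f_n)\le c$ for every Cerami sequence. Then

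$$\limsup_{T\to\infty}\frac1T\int_0^T\Phi(g_t)\,dt\le c.\tag{8}$$

Indeed, for each $\epsilon>0$ there is $\delta>0$ such that $(1+\|g_t\|_{\mathcal H})\|\nabla L_F(g_t)\|_{\mathcal H}\le\delta$ implies $\Phi(g_t)\le c+\epsilon$. Otherwise the flow would contain a Cerami sequence that violates the hypothesis. By Lemma 3 and Markov's inequality, the remaining times occupy a vanishing fraction of $[0,T]$.

**Proof of Theorem 1.** (a) Apply (8) with $\Phi=L_F$, using Corollary 1. Since $L_F(g_t)$ is nonincreasing, its limit is at most $\bar L$. Given $\epsilon>0$, choose $T$ with $L_F(g_T)\le\bar L+\epsilon$. Proposition 1 and (A1) give $L_F(f_T^p)\le\bar L+2\epsilon$ for all large $p$. By (1), the same bound holds at every $t\ge T$. If all stationary points are global minimizers, then $\bar L=L^*$, and $L_F\ge L^*$ always.

(b) Apply (8) with $\Phi(f)=\mathbb E\min\{1,\operatorname{dist}(f(X),S(X))\}$ and $c=0$, again using Corollary 1. This functional is $1$-Lipschitz in the supremum norm, so Proposition 1 identifies the limit in $p$.

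(c) For a Cerami sequence and any $\bar f\in\mathcal H$, convexity gives

$$L_F(f_n)-L_F(\bar f)\le\langle\nabla L_F(f_n),f_n-\bar f\rangle_{\mathcal H}\to0.$$

The argument for (a) now gives the upper bound $\inf_{\mathcal H}L_F$. It remains to show that this infimum is $L^*$.

Let $(\eta_i)$ be dense in $\mathbb R^r$. By dominated convergence, $\mathbb E\min_{i\le n}\ell(X,\eta_i)\to L^*$. Thus finitely valued measurable functions come arbitrarily close to $L^*$. Each is the $P$-almost everywhere limit of a uniformly bounded sequence in $C_c^\infty(B;\mathbb R^r)$, and this space lies in $\mathcal H$ by Lemma 1. Condition (A1) and dominated convergence finish the proof. ∎

**Proof of Corollary 2.** By Lemma 5 and (A1), $L_P(\phi_{\lfloor T/\gamma\rfloor})\to L_F(g_T)$ in probability. We have just shown that $\lim_TL_F(g_T)$ is at most $\bar L$ in case (a) and equals $L^*$ in case (c). ∎

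## E Details of the Applications

### E.1 Exponential Families with Nonlinear Links

**Proof of Proposition 2.** (i) With $\xi=\psi(\eta)$,

$$\ell(x,\eta)=c(x)+A(\xi)-\mu(x)^\top\xi,$$

where $c$ and $\mu$ are integrable. Smoothness of $A$ and $\psi$ gives (A1).

The function $A$ is strictly convex on $\mathcal Y$ (Wainwright and Jordan, 2008, Proposition 3.1). It equals $+\infty$ outside $\mathcal Y$, and it is lower semicontinuous by Fatou's lemma. A closed convex function on $\mathbb R^r$ with a unique minimizer has compact sublevel sets. Here those sets lie in $\mathcal Y$, so their preimages under $\psi$ are compact. This is (A3). Since the Jacobian of $\psi$ is invertible, $S(x)=\{f^*(x)\}$.

(ii) Under the normalization, $A\ge0$ and $\Delta:=\xi^\top\nabla A(\xi)-A(\xi)\ge0$. Along each ray in $\mathcal Y$, the quantity $(1+A(\xi))|\xi|$ increases strictly from $0$ to $\infty$, because $A\to\infty$ at the boundary of $\mathcal Y$. The Jacobian $(1+A)I+\xi\nabla A^\top$ has determinant $(1+A)^{r-1}(1+2A+\Delta)>0$. The map is therefore a diffeomorphism onto $\mathbb R^r$.

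The Jacobian sends $\xi$ to $(1+2A+\Delta)\xi$. Writing $e=A-\mu^\top\xi=\ell-c$, we obtain

$$\ell'(x,\eta)^\top\eta=\frac{(1+A)(\Delta+e)}{1+2A+\Delta}.$$

Note that $c(x)=\ell(x,0)\ge0$. If $e\le0$, then $\ell\le c$ and $\ell'^\top\eta\ge e\ge-c$. If $e>0$, then $\ell'^\top\eta\ge\min\{1+A,e/2\}$. Since $A$ is convex with unique minimizer $0$, we have $|\xi|\le C(1+A)$, and boundedness of $\mu$ gives $e\le C(1+A)$. Hence $e\le C_0\ell'^\top\eta$ for some constant $C_0$. In both cases (A4) holds with $b=(1+C_0)c$. ∎

### E.2 Location-Scale Families and the ELBO

Write $\psi(\xi)=(U,u)$ and $G(\xi)=-\log\det U=-\sum_i\log\tau(s_i)$, where the $s_i$ are the diagonal coordinates of $\xi$. The softplus satisfies

$$0\le\tau(s)-s\tau'(s)\le\log2,\qquad0<\tau'\le\min\{1,\tau\},\qquad\tau\tau''\le(\tau')^2.$$

The first expression is the binary entropy of $\tau'(s)$, and the last inequality is equivalent to $\tau(s)\le e^s$.

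Fix $\alpha\in\mathbb R^{r_0}$, and put $\zeta=\psi(\xi)-\psi'(\xi)(\xi-\alpha)$. The bounds above give $|\zeta_i|\le1+|\alpha_i|$ for every $\xi$. For any differentiable convex $F$ on $\mathbb R^{r_0}$,

$$\nabla(F\circ\psi)(\xi)^\top(\xi-\alpha)=\nabla F(\psi(\xi))^\top(\psi(\xi)-\zeta)\ge F(\psi(\xi))-F(\zeta).\tag{9}$$

The same bounds show that $G$ is convex and that

$$\nabla G(\xi)^\top(\xi-\alpha)\ge\max\{G(\xi)-G(\alpha),\,-d_\Theta(1+|\alpha|)\}.\tag{10}$$

**Proof of Proposition 3.** In both parts, $\ell(x,\xi)=c(x)+F_x(\psi(\xi))+G(\xi)$ with $c$ integrable. The two choices of $F_x$ are

$$F_x(U,u)=\mathbb E[V(U\Theta-u)\mid X=x],\qquad F_x(U,u)=\mathbb E_{Z\sim\mathcal N(0,I)}V_x(u+UZ).$$

The moment and Lipschitz hypotheses give (A1). They also give an integrable bound for $F_x$ on each bounded set.

Suppose that $V$, respectively $V_x$, is convex. Then $F_x$ is convex, and (9)–(10) with $\alpha=0$ give (A4). The loss is also convex in $(U,u)$, as observed for the ELBO by Challis and Barber (2013). Since $\psi$ is a diffeomorphism onto an open convex set, every stationary point in $\xi$ is a global minimizer.

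It remains to check (A3). In (i), integrability of the log-concave function $e^{-V}$ gives $V(z)\ge c_1|z|-C$ with $c_1>0$. The posterior has a density, so $(U,u)\mapsto\mathbb E[|U\Theta-u|\mid X=x]$ is a norm. Thus $F_x$ grows at least linearly, and $(U,u)$ is bounded on each sublevel set of $\ell(x,\cdot)$.

In (ii), no convexity is needed. The inequality

$$Q(E)\log\frac1{P_x(E)}\le\mathrm{KL}[Q\|P_x]+\log2$$

shows that the Gaussians in a sublevel set are tight. Again $(U,u)$ is bounded.

In either case, $F_x$ is then bounded on the sublevel set, so $G$ is bounded above there. The diagonal of $U$ therefore stays away from zero, and $\xi$ is bounded. Theorem 1 gives the conclusions. ∎

### E.3 Mixture Density Networks

**Proof of Theorem 2.** Put

$$h(\theta,\xi)=-\log\varphi(\theta;\xi)=V(U\theta-u)+G(\xi),\qquad\nu(x)=\mathbb E[1+|\Theta|^2\mid X=x].$$

Here $V\ge0$, and $G(\alpha)\le C(1+|\alpha|)$. Inequalities (9)–(10) therefore give

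$$\nabla_\xi h(\theta,\xi)^\top(\xi-\alpha)\ge\max\{h(\theta,\xi),0\}-C(1+|\alpha|^2)(1+|\theta|^2).\tag{11}$$

Let $\xi_j=\alpha_j+v_j$, and let $w_j(\theta)=\pi_j\varphi(\theta;\xi_j)/q(\theta;\eta)$ be the responsibilities, which sum to one. Write $\ell_0$ for the KL term in (5) and $S_J(x)$ for the stationary set of (5).

*Step 1: the conditions hold.* On bounded sets of $\eta$, the function $\log q$ and its first two derivatives are $O(1+|\theta|^4)$. With the hypotheses of the theorem, this gives (A1) for both $\ell$ and $\ell_0$. The penalty is nonnegative, convex and coercive, and it vanishes at zero. In particular, (A3) holds.

For (A4), compute

$$-\nabla_\eta\log q^\top\eta=\sum_j(\pi_j-w_j)\log\pi_j+\sum_jw_j\nabla_\xi h(\theta,\xi_j)^\top v_j.$$

We have $\sum_j\pi_j\log\pi_j\ge-\log J$, and $h(\theta,\xi_j)-\log\pi_j\ge-\log q$ for every $j$. By (11), the display is at least $-\log q-C_J(1+|\theta|^2)$. Taking conditional expectations and using convexity of the penalty proves (A4) with $C_0=1$.

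*Step 2: stationary weights are nearly optimal.* Let $\eta\in S_J(x)$. Stationarity in $z_j$ gives

$$\mathbb E[w_j(\Theta)\mid X=x]=(1+\lambda)\pi_j-\lambda/J$$

for $j<J$. The identity also holds for $j=J$, since both sides sum to one. Consequently $\mathbb E[\varphi(\Theta;\xi_j)/q(\Theta;\eta)\mid X=x]\le1+\lambda$, an approximate form of the optimality condition of Lindsay (1983). By Jensen's inequality, every mixture $\tilde q$ of the components $\varphi(\cdot;\xi_j)$ satisfies

$$\ell_0(x,\eta)\le\mathrm{KL}[P_x\|\tilde q]+\log(1+\lambda).\tag{12}$$

*Step 3: stationary components become dense.* Stationarity in $v_j$ reads

$$\lambda v_j=-\mathbb E[w_j(\Theta)\nabla_\xi h(\Theta,\xi_j)\mid X=x].$$

Take the inner product with $v_j$, apply (11), divide by $1+|\alpha_j|^2$, and sum over $j$. This gives

$$\sum_{j=1}^J\frac{|v_j|^2}{1+|\alpha_j|^2}\le\frac{C\nu(x)}\lambda,\tag{13}$$

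with $C$ independent of $J$.

Fix $x$, a point $\zeta\in\mathbb R^{r_0}$, and $\delta>0$. The number of $j\le J$ with $|\alpha_j-\zeta|<\delta$ tends to infinity with $J$. By (13), only a bounded number of these can have $|v_j|\ge\delta$. Hence, for all large $J$, every $\eta\in S_J(x)$ has a component within $2\delta$ of $\zeta$.

Every nondegenerate Gaussian has the form (4). By dominated convergence, the divergence from $P_x$ to a finite mixture is continuous in its component parameters. Thus (12) implies

$$\limsup_{J\to\infty}\sup_{\eta\in S_J(x)}\ell_0(x,\eta)\le\log(1+\lambda)+\inf_{\tilde q}\mathrm{KL}[P_x\|\tilde q],\tag{14}$$

where the infimum is over all finite Gaussian mixtures.

*Step 4: the infimum is zero.* Let $p_x$ be the posterior density and $\varphi_0$ the standard Gaussian density. Finite Gaussian mixtures are dense in $L^1$ among densities, so we can choose such mixtures $q_n\to p_x$ almost everywhere. For $s\in(0,1)$,

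$$p_x\log\frac{p_x}{(1-s)q_n+s\varphi_0}\le p_x\log\frac{p_x}{s\varphi_0},$$

and the right side is integrable. The reverse Fatou lemma gives

$$\limsup_n\mathrm{KL}[P_x\|(1-s)q_n+s\varphi_0]\le-\log(1-s).$$

Letting $s\to0$ shows that the infimum in (14) vanishes.

*Step 5: averaging over observations.* By (13), $|\xi_1|^2\le C\nu(x)$, where $C$ now depends on $\lambda$ and $\alpha_1$ but not on $J$. Also, $h(\theta,\xi)\le C(1+|\xi|^2)(1+|\theta|^2)$. Taking $\tilde q=\varphi(\cdot;\xi_1)$ in (12) gives

$$\sup_{\eta\in S_J(x)}\ell_0(x,\eta)\le\lambda+\mathrm{KL}[P_x\|\varphi_0]+C\nu(x)^2.$$

The right side is integrable and does not depend on $J$. By (14) and the reverse Fatou lemma,

$$\limsup_{J\to\infty}\mathbb E\sup_{\eta\in S_J(X)}\ell_0(X,\eta)\le\log(1+\lambda)<\lambda.$$

Choose $J_0$ so that this expectation is below $\lambda$ for all $J\ge J_0$. For such $J$, apply Corollary 1 and (8) to $\Phi(f)=\mathbb E\,\ell_0(X,f(X))$, which is at most $L_F(0)$ along the limiting flow. By Proposition 1 and (A1) for $\ell_0$, we have $\Phi(f_t^p)\to\Phi(g_t)$ uniformly on bounded time intervals. Both claims follow. ∎
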